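\documentclass[10pt]{article}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bY}{{\bm{Y}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\bq}{{\bm{q}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bet}{{\bm{\eta}}}

\title{Post-ADC Inference Along Lines:\\ A Short Proof of Validity After Active Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Statistical guarantees require care when the same observations decide both where to sample and what to test.
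Nishino, Shiraishi, Katsuoka and Takeuchi showed that, after active data collection (ADC) with Gaussian noise, their selective $p$-value controls the type-I error and their confidence interval has exact coverage.
Their proof follows the standard route, which derives the conditional distribution of the test statistic and then orders the resulting family by its likelihood ratio.
We give a shorter proof based on a fact that holds for every density: the fraction of mass lying ahead of the observation, on a line through it, is uniformly distributed.
When position on the line is measured from the observation, one formula shows that the selective $p$-value equals this fraction at the true effect and is monotone in the hypothesized effect.
Both guarantees follow, conditionally and marginally, and the truncated normal law becomes a corollary.
The argument also gives finite-sample guarantees for a class of non-Gaussian noise distributions.
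\end{abstract}

\section{Introduction}
\label{sec:intro}

A $p$-value is calibrated against a model of how the data arose.
In active data collection (ADC), that model must include the algorithm that chose each query from the earlier responses.
Black-box optimizers such as the tree-structured Parzen estimator (TPE)~\citep{bergstra2011} and Gaussian process upper confidence bound (GP-UCB)~\citep{srinivas2010} are typical examples.
They return to regions where the responses were large, whether because of signal or noise.
If the analyst then picks a question by inspecting those responses, an ordinary $Z$-test can reject far too often.

Nishino et al.~\citep{nishino2026} correct for both effects by selective inference (SI), in a framework they call post-ADC inference.
Their main result, Theorems~5.1 and~5.2 of~\citep{nishino2026}, is that the selective $p$-value is valid for a composite one-sided null hypothesis and that the selective confidence interval has exact coverage.
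The proof shows that the test statistic is independent of a residual before selection, and deduces that it is truncated normal given the selection event and the residual.
It then uses the probability integral transform, the stochastic ordering of monotone likelihood ratio families, and a critical value at the least favorable null.

This paper reaches the same result more directly.
We draw a line through the observed response vector, keep the points on it that lead to the same selection, and ask what fraction of their mass lies ahead of the observation.
This fraction is uniform whatever the density of the data may be.
Gaussian noise is needed only to recognize the fraction as the selective $p$-value at the true effect, and this takes the expansion of one square.

\paragraph{Related work.}
The proof in~\citep{nishino2026} adapts that of Lee et al.~\citep{lee2016}, which is the closest earlier argument and the simplest complete one we know.
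The reduction to a line and the truncated normal pivot are due to them and to Tibshirani et al.~\citep{tibshirani2016}.
Both papers use the monotonicity of the pivot in the mean, which Lee et al.\ prove by integrating a likelihood ratio inequality twice.
The route through independence and truncation remains in current use~\citep{katsuoka2026}.
Other routes rely on more general theory.
Fithian et al.~\citep{fithian2014} apply the Lehmann--Scheff\'e theory of exponential families, and Chen and Andrews~\citep{chen2023} use exponential families for batched adaptive experiments.
Sood~\citep{sood2024} derives selective validity from a dominance property of $p$-values, which is then verified for monotone likelihood ratio and exponential families.

The tools we use are classical.
Our Lemma~\ref{lem:pivot} is the probability integral transform applied on each line, as in the transformation of Rosenblatt~\citep{rosenblatt1952}.
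Comparing two densities on either side of a crossing point is the idea underlying monotone likelihood ratio theory~\citep{karlin1956,lehmann2005}.
The product form of an adaptive likelihood is standard and is also used in~\citep{chen2023}.
What we add is an arrangement of these ideas in which the intermediate distributional results are unnecessary.

\paragraph{Contributions.}
First, we prove both theorems of~\citep{nishino2026}, together with their conditional forms.
The statements are in \S~\ref{sec:validity}, and the proof occupies Appendices~\ref{app:pivot} and~\ref{app:main}.
Its only tool beyond calculus is Fubini's theorem.
Second, we recover the truncated normal law as a short consequence, reversing the usual order of deduction.
Third, in Appendix~\ref{app:nongaussian}, we apply the same proof to non-Gaussian noise, for which the independence used in the standard proof generally fails.

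\section{Active Data Collection}
\label{sec:adc}

Let $\mathcal{X}$ be a finite candidate set and let $N$ be the number of queries.
The first query $\bx_1$ is fixed, as are any random seeds.
Later queries are chosen by Borel rules
\[
  \bx_{n+1}=\mathcal{A}_n\bigl((\bx_1,y_1),\ldots,(\bx_n,y_n)\bigr)\in\mathcal{X},
  \qquad n=1,\ldots,N-1.
\]
This includes TPE, GP-UCB, and every rule allowed by Definition~D.1 of~\citep{nishino2026}.
Feeding any vector $\by\in\R^N$ to the algorithm produces a trajectory $\mathcal{T}_\by=(\bx_1,\ldots,\bx_N)$, in which $\bx_i$ depends only on $y_1,\ldots,y_{i-1}$.

\section{Target of Inference and Selective Outputs}
\label{sec:target}

We next recall the model and the procedure of~\citep{nishino2026}.

\subsection{Data Model and Target of Inference}

For an arbitrary unknown function $f_\star:\mathcal{X}\to\R$ and a known $\sigma^2>0$, the responses are
\begin{equation}
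  Y_i=f_\star(\bx_i)+\varepsilon_i,
  \qquad
  \varepsilon_i\overset{\mathrm{i.i.d.}}{\sim}\mathcal{N}(0,\sigma^2).
  \label{eq:model}
\end{equation}
Write $\bmu_\by=(f_\star(\bx_1),\ldots,f_\star(\bx_N))^\top$ for the true values along $\mathcal{T}_\by$.
The analyst chooses a weight vector $\bet_\by\in\R^N$ by a Borel rule with finitely many values, and $\Prob(\bet_\bY\neq\bm{0})=1$.
Definition~D.2 of~\citep{nishino2026} asks in addition that this rule be constant on the pieces of a polyhedral partition, which we do not need.
The target and the test statistic are
\[
  \Delta_\by=\bet_\by^\top\bmu_\by,
  \qquad
  T(\by)=\bet_\by^\top\by,
\]
and the null hypothesis is $\mathrm{H}_0:\Delta_\bY\le0$.

The selection is recorded by $\cE_\by=(\mathcal{T}_\by,\bet_\by)$.
Its level sets, which we call \emph{cells}, form a finite Borel partition of $\R^N$.
On each cell, $\bmu_\by$, $\bet_\by$ and $\Delta_\by$ are constant.

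\subsection{Selective $p$-Values and Confidence Intervals}

For $\by$ with $\bet=\bet_\by\neq\bm{0}$, put
\[
  \bb=\frac{\bet}{\|\bet\|^2},
  \qquad
  v=\sigma^2\|\bet\|^2,
  \qquad
  \cQ_\by=\by-T(\by)\bb,
  \qquad
  \cZ_\by=\{z\in\R:\cE_{\cQ_\by+z\bb}=\cE_\by\}.
\]
The quantities $\bb$ and $v$ are also constant on each cell.
For a hypothesized effect $\delta\in\R$, define
\begin{equation}
  p_\delta(\by)=
  \frac{\int_{\cZ_\by\cap[T(\by),\infty)}e^{-(z-\delta)^2/(2v)}\,dz}
       {\int_{\cZ_\by}e^{-(z-\delta)^2/(2v)}\,dz}.
  \label{eq:p}
\end{equation}
We will see that the denominator is almost surely positive.
The selective $p$-value and confidence interval are
\begin{equation}
  p_{\mathrm{sel}}(\by)=p_0(\by),
  \qquad
  C_{1-\alpha}(\by)=\{\delta\in\R:\alpha/2\le p_\delta(\by)\le1-\alpha/2\}.
  \label{eq:outputs}
\end{equation}
Nishino et al.\ introduce these outputs as conditional probabilities and evaluate them by~\eqref{eq:p}.
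Proposition~\ref{prop:tn} shows, without using their results, that the two descriptions agree.

\section{Validity of Selective $p$-Values and Confidence Intervals}
\label{sec:validity}

This section constructs a pivot that requires no model for the noise, and then states the guarantees that follow from it.

\subsection{A Pivot for an Arbitrary Density}

For a function $k\ge0$ on $\R$ with finite positive integral, let
\[
  R[k]=\frac{\int_0^\infty k(s)\,ds}{\int_{-\infty}^0 k(s)\,ds+\int_0^\infty k(s)\,ds}
\]
be the fraction of its mass to the right of zero.
Multiplying $k$ by a positive constant leaves $R[k]$ unchanged.
Raising $k$ on $s>0$ and lowering it on $s<0$ can only increase $R[k]$.

Suppose that $\bY$ has density $\rho$, and define
\begin{equation}
  I_\by(s)=\mathbf{1}\{\cE_{\by+s\bb}=\cE_\by\},
  \qquad
  U(\by)=R\bigl[s\mapsto I_\by(s)\,\rho(\by+s\bb)\bigr].
  \label{eq:U}
\end{equation}
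Thus $U(\by)$ is the fraction of mass ahead of $\by$ in direction $\bb$, counting only points in the cell of $\by$.

\begin{lemma}
\label{lem:pivot}
Let $\bY$ have any Borel density $\rho$ on $\R^N$, with $\Prob(\bet_\bY\neq\bm{0})=1$.
Then $U(\bY)$ is almost surely well defined, is uniform on $(0,1)$, and is independent of $(\cE_\bY,\cQ_\bY)$.
\end{lemma}

The reason, spelled out in Appendix~\ref{app:pivot}, is that the set $\{U\le u\}$ takes the same fraction $u$ of the mass of every line in a cell.

\subsection{Type-I Error and Coverage}

Under~\eqref{eq:model}, $p_\delta(\by)$ is nondecreasing in $\delta$ and equals $U(\by)$ at $\delta=\Delta_\by$.
These two facts give Theorems~5.1 and~5.2 of~\citep{nishino2026} in the following form.

\begin{theorem}
\label{thm:validity}
In the setting of \S~\ref{sec:adc} and \S~\ref{sec:target}, for every $\alpha\in(0,1)$,
\[
  \Prob\bigl(p_{\mathrm{sel}}(\bY)\le\alpha\mid\cE_\bY,\cQ_\bY\bigr)\le\alpha
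  \qquad\text{a.s.\ on }\{\Delta_\bY\le0\},
\]
with equality on $\{\Delta_\bY=0\}$.
Consequently,
\[
  \Prob\bigl(p_{\mathrm{sel}}(\bY)\le\alpha,\ \Delta_\bY\le0\bigr)\le\alpha\,\Prob(\Delta_\bY\le0).
\]
\end{theorem}

\begin{theorem}
\label{thm:coverage}
In the same setting, for every $\alpha\in(0,1)$, the set $C_{1-\alpha}(\bY)$ is almost surely an interval, and
\[
  \Prob\bigl(\Delta_\bY\in C_{1-\alpha}(\bY)\bigr)=1-\alpha.
\]
The same equality holds conditionally on $(\cE_\bY,\cQ_\bY)$.
\end{theorem}

Appendix~\ref{app:main} proves the two theorems together.
Theorem~\ref{thm:validity} gives $\Prob_{\mathrm{H}_0}(p_{\mathrm{sel}}\le\alpha)\le\alpha$ whether $\Prob_{\mathrm{H}_0}$ denotes conditioning on a true selected null or a model in which the selected null is always true.

The conditional distribution from which earlier proofs start, Lemma~5.1 of~\citep{nishino2026}, is now a consequence.

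\begin{proposition}[Truncated normal law]
\label{prop:tn}
Given $(\cE_\bY,\cQ_\bY)$, the statistic $T(\bY)$ has the $\mathcal{N}(\Delta_\bY,v)$ distribution truncated to $\cZ_\bY$.
This statement and both theorems also hold when $\bY\sim\mathcal{N}(\bm{m},\sigma^2I_N)$ for a fixed $\bm{m}\in\R^N$, with $\bmu_\by$ replaced by $\bm{m}$.
\end{proposition}

See Appendix~\ref{app:tn} for the proof.
On a given cell, take any $\bm{m}$ with $\bet^\top\bm{m}=\delta$.
The proposition then identifies $p_\delta$ with the conditional upper-tail probability at effect $\delta$, which is written $1-G^{\mathrm{sel}}_\delta(T(\by))$ in~\citep{nishino2026}.
Hence~\eqref{eq:outputs} is exactly the procedure defined there.
Appendix~\ref{app:complement} treats the one-sided interval and the two-sided test.

\section{Discussion and Limitations}
\label{sec:discussion}

We obtained the post-ADC guarantees from a pivot defined by the actual density of the adaptively collected data.
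Table~\ref{tab:comparison} compares this proof with the standard one.
The line and the probability integral transform are common to both.
The saving comes from applying the transform before using the model, and from measuring position from the observation.
The proof also supplies two points that are not argued in~\citep{nishino2026}: the Gaussian form of the density on each trajectory event, and the almost sure positivity of the denominator in~\eqref{eq:p}.

\begin{table}[ht]
\centering
\caption{Steps of the proof in~\citep{nishino2026}, which follows~\citep{lee2016}, and their counterparts here.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.55\linewidth}p{0.40\linewidth}@{}}
\toprule
Standard proof & This paper\\
\midrule
Gaussian form on a trajectory event & The product formula~\eqref{eq:density}\\
Zero covariance and independence of $T$ and $\cQ$ & One expanded square,~\eqref{eq:ratio}\\
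Conditional law of $T$ given $(\cE,\cQ)$ & A corollary\\
Conditional integral transform and averaging & Lemma~\ref{lem:pivot}, for any density\\
Monotone likelihood ratio implies stochastic order & The sign of $s$ in~\eqref{eq:k}\\
Critical value at the least favorable null & The inequality $p_0\ge U$\\
\bottomrule
\end{tabular}
\end{table}

Some limitations remain.
First, the argument does not speed up the computation of $\cZ_\by$, which is where polyhedral structure is useful.
Second, the variance must be known, as in the exact theory of~\citep{nishino2026}.
Third, although the proof works unchanged for countably many cells, formula~\eqref{eq:p} can fail for continuously varying weights.
For example, take a fixed design with $N=2$, $f_\star=0$, $\sigma=1$ and $\bet_\by=\by/\|\by\|$.
Then $\cZ_\by=(0,\infty)$ and $p_0=2\{1-\Phi(\|\by\|)\}$, where $\Phi$ is the standard normal distribution function, so $\Prob(p_0\le0.05)\approx0.147$.
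Such targets call for the $\chi$-type corrections of~\citep{yang2016}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pivot}}
\label{app:pivot}

\begin{proof}
Fix a cell $\{\cE_\by=e\}$ with $\bet\neq\bm{0}$.
Write the points of $\R^N$ as $\bq+t\bb$ with $\bq\perp\bet$ and $t\in\R$, and set
\[
  w_\bq(t)=\rho(\bq+t\bb)\,\mathbf{1}\{\cE_{\bq+t\bb}=e\},
  \qquad
  W_\bq(t)=\int_t^\infty w_\bq,
  \qquad
  M_\bq=\int_\R w_\bq.
\]
By Fubini's theorem, the lines with $M_\bq=0$ or $M_\bq=\infty$ carry none of the probability of the cell, so we discard them.
On any other line, a point $\by=\bq+t\bb$ of the cell has $\cQ_\by=\bq$ and $U(\by)=W_\bq(t)/M_\bq$.

Let $u\in(0,1)$.
The function $W_\bq$ is continuous and nonincreasing, with limits $M_\bq$ and $0$.
Hence $\{W_\bq\le uM_\bq\}$ is a half-line $[t_u,\infty)$ with $W_\bq(t_u)=uM_\bq$, and
\[
  \int_\R\mathbf{1}\{U(\bq+t\bb)\le u\}\,w_\bq(t)\,dt=W_\bq(t_u)=u\int_\R w_\bq(t)\,dt.
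\]
Integrating over $\bq$ in a Borel set $B$, with the same constant Jacobian on both sides, gives
\[
  \Prob\bigl(U(\bY)\le u,\ \cE_\bY=e,\ \cQ_\bY\in B\bigr)
  =u\,\Prob\bigl(\cE_\bY=e,\ \cQ_\bY\in B\bigr).
\]
Since there are finitely many cells, this proves the lemma.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:validity} and~\ref{thm:coverage}}
\label{app:main}

\begin{proof}
Given the earlier responses, $\bx_i$ is determined and $Y_i\sim\mathcal{N}(f_\star(\bx_i),\sigma^2)$.
Multiplying these $N$ densities shows that $\bY$ has density
\begin{equation}
  \rho(\by)=(2\pi\sigma^2)^{-N/2}\exp\Bigl\{-\frac{\|\by-\bmu_\by\|^2}{2\sigma^2}\Bigr\}.
  \label{eq:density}
\end{equation}
By Lemma~\ref{lem:pivot}, we may restrict attention to $\by$ at which $U$ is defined.
Then $I_\by=1$ on a set of positive measure, so all ratios below are defined.
Write $T=T(\by)$ and $\Delta=\Delta_\by$.

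Substitute $z=T+s$ in~\eqref{eq:p}, so that $\cQ_\by+z\bb=\by+s\bb$, and cancel the factor $e^{-(T-\delta)^2/(2v)}$.
This gives
\begin{equation}
  p_\delta(\by)=R[k_\delta],
  \qquad
  k_\delta(s)=I_\by(s)\exp\Bigl\{\frac{s(\delta-T)-s^2/2}{v}\Bigr\}.
  \label{eq:k}
\end{equation}
Raising $\delta$ raises $k_\delta$ on $s>0$ and lowers it on $s<0$.
So $p_\delta(\by)$ is nondecreasing in $\delta$, and $C_{1-\alpha}(\by)$ is an interval.

Wherever $I_\by(s)=1$, we have $\bmu_{\by+s\bb}=\bmu_\by$.
Since $\bb^\top(\by-\bmu_\by)=\sigma^2(T-\Delta)/v$ and $\|\bb\|^2=\sigma^2/v$, expanding the square in~\eqref{eq:density} gives
\begin{equation}
  I_\by(s)\,\rho(\by+s\bb)=\rho(\by)\,k_\Delta(s),
  \qquad\text{and hence}\qquad
  U(\by)=p_\Delta(\by).
  \label{eq:ratio}
\end{equation}

Therefore $p_{\mathrm{sel}}\ge U$ when $\Delta\le0$, with equality when $\Delta=0$.
Also, $\Delta\in C_{1-\alpha}$ if and only if $\alpha/2\le U\le1-\alpha/2$.
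Both theorems follow, because $\Delta_\bY$ is a function of $\cE_\bY$, while $U(\bY)$ is uniform and independent of $(\cE_\bY,\cQ_\bY)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tn}}
\label{app:tn}

\begin{proof}
Appendix~\ref{app:main} used only~\eqref{eq:density} and the constancy of $\bmu_\by$ on cells, so it also applies when $\bmu_\by\equiv\bm{m}$.
In either model, let $F$ be the distribution function of the stated truncated normal law.
It is determined by $(\cE_\bY,\cQ_\bY)$, and $F(T)=1-U$ by~\eqref{eq:ratio}.
Since $F$ is nondecreasing, for every $t\in\R$,
\[
  \{1-U<F(t)\}\subseteq\{T\le t\}\subseteq\{1-U\le F(t)\}.
\]
By Lemma~\ref{lem:pivot}, both outer events have probability $F(t)$ given $(\cE_\bY,\cQ_\bY)$.
\end{proof}

\section{Complementary Selective Outputs}
\label{app:complement}

The remaining guarantees in Appendix~B of~\citep{nishino2026} also follow from~\eqref{eq:ratio}.
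The one-sided interval $\{\delta:p_\delta\ge\alpha\}$ contains $\Delta_\bY$ exactly when $U\ge\alpha$, so its coverage is $1-\alpha$.
On $\{\Delta_\bY=0\}$, the two-sided $p$-value $2\min\{p_0,1-p_0\}$ equals $2\min\{U,1-U\}$, which is uniform.
Both statements hold conditionally on $(\cE_\bY,\cQ_\bY)$.

The intervals are almost surely nonempty.
Indeed, $0<U<1$ almost surely, so $I_\by=1$ on a set of positive measure on each side of zero.
Dominated and monotone convergence in~\eqref{eq:k} then show that $p_\delta$ is continuous in $\delta$, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.
Thus $C_{1-\alpha}$ is a nonempty compact interval, and the one-sided interval is a closed half-line.

\section{Non-Gaussian Extension}
\label{app:nongaussian}

Lemma~\ref{lem:pivot} does not depend on the noise model, so a change of model affects only~\eqref{eq:density} and~\eqref{eq:ratio}.
The following finite-sample statement complements the asymptotic results for non-Gaussian SI in~\citep{tian2017,tibshirani2018}.
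It is not needed for the main theorems, whose model is the case $r=0$.

\begin{proposition}[Lipschitz perturbations of the log-density]
\label{prop:robust}
Suppose that the errors in~\eqref{eq:model} are instead i.i.d.\ with density $\exp\{(h(x)-x^2/2)/\sigma^2\}$, where $h$ is an unknown $r$-Lipschitz function.
Keep the definitions~\eqref{eq:p} and~\eqref{eq:outputs}, and let $\lambda=r\|\bet_\bY\|_1$.
Then, for every $\alpha\in(0,1)$,
\begin{gather*}
  \Prob\bigl(p_\lambda(\bY)\le\alpha,\ \Delta_\bY\le0\bigr)\le\alpha\,\Prob(\Delta_\bY\le0),\\
  \Prob\bigl(\Delta_\bY\in C_{1-\alpha}(\bY)+[-\lambda,\lambda]\bigr)\ge1-\alpha.
\end{gather*}
\end{proposition}

\begin{proof}
Up to a constant, the density~\eqref{eq:density} is multiplied by $\exp\{\sigma^{-2}\sum_i h(y_i-f_\star(\bx_i))\}$.
The first identity in~\eqref{eq:ratio} therefore becomes
\[
  I_\by(s)\,\rho(\by+s\bb)=\rho(\by)\,k_\Delta(s)\,e^{\theta(s)},
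  \qquad
  |\theta(s)|\le\frac{r|s|\,\|\bb\|_1}{\sigma^2}=\frac{\lambda|s|}{v}.
\]
Since $k_{\Delta\pm\lambda}(s)=k_\Delta(s)e^{\pm\lambda s/v}$, comparing on $s>0$ and on $s<0$ gives
\[
  p_{\Delta-\lambda}\le U\le p_{\Delta+\lambda}.
\]
If $\Delta\le0$, then $p_\lambda\ge U$, and Lemma~\ref{lem:pivot} gives the first claim.
By continuity in $\delta$, we have $U=p_\delta$ for some $\delta$ with $|\delta-\Delta|\le\lambda$.
This $\delta$ lies in $C_{1-\alpha}$ whenever $\alpha/2\le U\le1-\alpha/2$, which gives the second claim.
\end{proof}

For the top-$n$ and high-versus-low-region targets of~\citep{nishino2026}, $\|\bet_\bY\|_1\le2$.
The correction is then at most $2r$, regardless of $N$ and of the ADC algorithm.

\end{document}
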